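# Path Length in Approximate Steepest Ascent Algorithms for Polyhedral L-concave Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige, Murota, and Shioura (2015) showed that the steepest ascent algorithm for a polyhedral L-concave function moves along a shortest path: its total step length equals the distance $D$ from the initial solution to the set of maximizers. We study what remains of this property when each step only has to achieve a fraction $\alpha\in(0,1)$ of the steepest slope. The length of a vector is measured by its largest component minus its smallest. For a function of $n$ variables that has a maximizer, every such path has length at most $(1+1/\alpha)^{(1/2+o(1))n^2}D$, and at most $n(n-1)/(2\alpha)$ times the diameter of the effective domain. If arbitrary directions are allowed, the exponent in the first bound and the constant in the second are asymptotically best possible for each fixed $\alpha$. With the 0-1 directions and the step rule of the original algorithm, the length can still be $2^{(1/2-o(1))n^2}D$ for every $\alpha<1$, even for the dual of a minimum cost flow problem. This exponent is best possible in the limit $\alpha\uparrow1$.

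## 1 Introduction

The dual algorithms of Hassin [10] for minimum cost flows and of Chung and Tcha [6] for submodular flows are special cases of steepest ascent for polyhedral L-concave functions. Fujishige, Murota, and Shioura [8] proved that this method reaches a nearest maximizer along a shortest path. They also showed that this remains true under arbitrary tie-breaking among steepest directions, provided that the algorithm terminates. For functions on the integer lattice, the corresponding iteration bounds are due to Kolmogorov and Shioura [11] and Murota and Shioura [16]. All of these results require an exactly steepest direction, and hence an exact minimum cut or submodular function minimization in each iteration.

Suppose instead that each step achieves a fraction $\alpha$ of the steepest slope. The usual geometric improvement argument (see [2]) then bounds the path length in terms of the logarithm of a ratio of objective gaps, which depends on the data. Bounds depending only on the dimension are known for gradient trajectories of convex functions [9, 13], but they use exact gradients. For inexact directions, the standard tool is an inequality of Łojasiewicz type [1]. Such an inequality can fail even for a smooth convex function of two variables [5]. We are not aware of an earlier data-independent bound for approximate steepest ascent on L-concave functions.

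In this paper, we give such bounds and construct instances showing how far they can be improved. Let $n$ be the number of variables, $D$ the initial distance to the set of maximizers, and $\Phi$ the diameter of the effective domain, both measured in the seminorm $\max_v d(v)-\min_v d(v)$. Put $\beta=1+1/\alpha$.

First, the path length is at most $\binom n2\Phi/\alpha$ and at most $\beta^{\,n^2/2+O(n\log n)}D$, whatever directions are used. Second, for arbitrary directions and fixed $\alpha<1$, the first bound is attained up to a factor $1-o(1)$, and the second up to $o(n^2)$ in the exponent. Third, the shortest path property fails badly under any relaxation of steepness, even with the 0-1 directions and the step rule of [8]. For every $\alpha<1$, there is a flow instance that Hassin's algorithm solves in one step of length one, whereas its $\alpha$-approximate version can travel a distance of $2^{(1/2-o(1))n^2}$.

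For 0-1 directions, our upper and lower bounds agree asymptotically in the limit $\alpha\uparrow1$, but a gap remains for fixed $\alpha$. We place the base of the exponential between $\lceil\beta/2\rceil$ and $\beta$, and the coefficient of $\binom n2\Phi$ between $1-o(1)$ and $1/\alpha$.

The upper bounds rest on a comparison of an L-concave function with a sum of univariate functions of the differences $p(u)-p(v)$. Part of this comparison adapts an argument of Devanur et al. [7], who approximate submodular functions by cut functions. The lower bounds use dense graphs that decompose into induced matchings, for which we refer to Alon, Moitra, and Sudakov [3].

Section 2 collects definitions and known facts. Section 3 describes the algorithm and states the results. The upper bounds are proved in Section 4, and the bad instances are constructed in Section 5. Section 6 transfers the results to polyhedral L$^\natural$-concave functions.

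## 2 Preliminaries on L-concave Functions

Let $V$ be a set of $n\ge2$ elements, and put $N=\binom n2$. An *arc* is an ordered pair $e=(u,v)$ of distinct elements, with *tail* $u$ and *head* $v$. The set of all arcs is denoted by $E$. For $p\in\mathbb R^V$ we write
$$p[e]=p(u)-p(v),\qquad \|p\|=\max_{v\in V}p(v)-\min_{v\in V}p(v).$$
We also write $x^+=\max\{x,0\}$, and $\chi_X$ for the characteristic vector of $X\subseteq V$.

A polyhedral concave function $g:\mathbb R^V\to\mathbb R\cup\{-\infty\}$ is *L-concave* [15] if it is supermodular and is affine, with a constant slope, in the direction $\mathbf 1=\chi_V$. **We assume throughout that $g$ has a maximizer.** That slope is then zero, and the conditions read

**(LF1)** $g(p)+g(q)\le g(p\vee q)+g(p\wedge q)$,

**(LF2)** $g(p+\lambda\mathbf 1)=g(p)$ for all $\lambda\in\mathbb R$,

where $\vee$ and $\wedge$ denote componentwise maximum and minimum.

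A basic example is
$$g(p)=-\sum_j c_j\,(p[e_j]-\mu_j)^+\qquad(c_j>0),$$
which we call a *flow function*. It is the dual objective of the minimum cost circulation problem in which the reverse of $e_j$ has capacity $c_j$ and cost $\mu_j$. A nonempty set defined by inequalities $p[e]\le\mu$ is closed under $\vee$, $\wedge$, and addition of multiples of $\mathbf 1$. Restricting a flow function to such a set therefore preserves L-concavity.

For $p\in\operatorname{dom}g=\{p\mid g(p)>-\infty\}$, let $g'(p;d)$ be the directional derivative, and define the *steepest slope* by
$$S(p)=\max_{X\subseteq V}g'(p;\chi_X)\ \ge0 .$$
Since $g$ is polyhedral, $S$ takes finitely many values.

**Proposition 2.1** ([15, Theorem 4.29]). *A vector $p\in\operatorname{dom}g$ maximizes $g$ if and only if $S(p)=0$.*

For an initial vector $p^\circ\in\operatorname{dom}g$, put
$$D=\min\{\|p-p^\circ\|\mid p\in\arg\max g\},\qquad \Phi=\sup\{\|p-q\|\mid p,q\in\operatorname{dom}g\}.$$
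By (LF2), $D$ is also the smallest $\ell_\infty$-distance from $p^\circ$ to a maximizer $p\ge p^\circ$, which is the quantity used in [8].

## 3 Approximate Steepest Ascent Algorithm

### 3.1 Algorithm

Fix $\alpha\in(0,1]$. As in [8], a step continues until the slope changes, so its length is
$$\bar c(p;d)=\sup\{\lambda\ge0\mid g(p+\lambda d)-g(p)=\lambda g'(p;d)\}.$$

**$\alpha$-Approximate Steepest Ascent Algorithm**

**Step 0:** Put $p_1:=p^\circ$ and $k:=1$.

**Step 1:** If $S(p_k)=0$, return $p_k$.

**Step 2:** Choose any $X_k\subseteq V$ with $g'(p_k;\chi_{X_k})\ge\alpha S(p_k)$.

**Step 3:** Put $p_{k+1}:=p_k+\bar c(p_k;\chi_{X_k})\chi_{X_k}$, increase $k$ by one, and return to Step 1. □

An *$\alpha$-run* is a finite initial part of a sequence generated by this algorithm. For $\alpha=1$ the following is known.

**Theorem 3.1** ([8, Theorems 4.7, 6.1, 6.2]). *Let $\alpha=1$. If the algorithm terminates, its step lengths add up to $D$. It does terminate if the minimal steepest set $X_k$ is always chosen.*

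In particular, every $\alpha$-run can be extended to a terminating one.

We also consider arbitrary directions and step lengths. A sequence $p_1=p^\circ,p_2,\dots,p_m$ in $\operatorname{dom}g$ is *$\alpha$-steepest* if, for every $k<m$, the vector $p_k$ is not a maximizer and
$$g(p_{k+1})-g(p_k)\ \ge\ \alpha\,S(p_k)\,\lambda_k,\qquad\text{where }\lambda_k=\|p_{k+1}-p_k\|. \tag{3.1}$$
This is the analogue, for our seminorm, of the descent condition in [1]. The *length* of the sequence is $\Lambda=\sum_{k<m}\lambda_k$. Every $\alpha$-run is $\alpha$-steepest, and its length is the sum of its step lengths.

### 3.2 Bounds on the Path Length

Recall that $\beta=1+1/\alpha$. We begin with the upper bounds.

**Theorem 3.2.** *For $0<\alpha\le1$, every $\alpha$-steepest sequence satisfies*

(i) $\Lambda\le N\Phi/\alpha$,

(ii) $D+\Lambda\le\beta^{N}(1+N/\alpha)^{n-1}D$.

The proof is given in Section 4. Since $1+N/\alpha\le N\beta$ and $\beta\ge2$, the factor in (ii) is $\beta^{\,n^2/2+O(n\log n)}$, uniformly in $\alpha$.

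The next two theorems give the lower bounds. They are proved in Section 5.

**Theorem 3.3.** *Let $0<\alpha<1$ and $\delta>0$. For all sufficiently large $n$, each of the following exists for some flow function of $n$ variables:*

(i) *an $\alpha$-steepest sequence with $\Lambda\ge\beta^{(1/2-\delta)n^2}D>0$;*

(ii) *an $\alpha$-run with $\Lambda\ge2^{(1/2-\delta)n^2}$, where all costs are zero, $p^\circ$ is a 0-1 vector, and $D=1$;*

(iii) *an $\alpha$-run with $\Lambda\ge\lceil\beta/2\rceil^{(1/2-\delta)n^2}D>0$.*

*In* (ii), *the threshold for $n$ depends only on $\delta$.*

On the instance in (ii), all step lengths are positive integers. By Theorem 3.1, Hassin's algorithm therefore solves it in a single step.

**Theorem 3.4.** *Let $0<\alpha<1$ and $\delta>0$. For all sufficiently large $n$, each of the following exists for some polyhedral L-concave function of $n$ variables with $0<\Phi<\infty$:*

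(i) *an $\alpha$-steepest sequence with $\Lambda\ge(1-\delta)N\Phi/\alpha$;*

(ii) *an $\alpha$-run with $\Lambda\ge(1-\delta)N\Phi$.*

Let $\Gamma(n,\alpha)$ be the supremum of $\Lambda/D$ over terminating $\alpha$-runs in $n$ variables with $D>0$. It is nonincreasing in $\alpha$. Theorems 3.1, 3.2 (ii), and 3.3 (ii) determine the size of its jump at $\alpha=1$.

**Corollary 3.5.** *We have $\Gamma(n,1)=1$, whereas $\lim_{\alpha\uparrow1}\Gamma(n,\alpha)=2^{(1/2+o(1))n^2}$ as $n\to\infty$.*

**Remark 3.6.** For an L-concave function on $\mathbb Z^V$ with $\Phi<\infty$, consider unit steps $p\mapsto p+\chi_X$ whose gain is at least $\alpha$ times the best possible. The concave extension is polyhedral L-concave and is linear along these steps [14, Chapter 7]. Theorem 3.2 thus bounds the *number of steps*, in particular by $N\Phi/\alpha$. Conversely, the runs constructed for Theorems 3.3 (ii) and 3.4 (ii) have integral breakpoints and satisfy the condition of Step 2 at every intermediate point. They split into unit steps and give the same lower bounds on the number of steps. □

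## 4 Proof of the Upper Bounds

Fix an $\alpha$-steepest sequence. We may assume $m\ge2$, so that $D>0$. After a translation, $\mathbf 0$ is a maximizer with $\|p_1\|=D$. Put $f=g(\mathbf 0)-g$. This function is nonnegative, submodular, and zero on the multiples of $\mathbf 1$.

### 4.1 Comparison with Univariate Functions

We use the following form of the exchange inequality for L-convex functions.

**Lemma 4.1.** *Let $z,q\in\operatorname{dom}g$, $Z\subseteq V$, and $\varepsilon>0$. If $q-z\ge\varepsilon$ on $Z$ and $q-z\le0$ on $V\setminus Z$, then*
$$f(z+\varepsilon\chi_Z)+f(q-\varepsilon\chi_Z)\le f(z)+f(q).$$

*Proof.* The vector $y=z\wedge q\in\operatorname{dom}g$ equals $z$ on $Z$ and $q$ elsewhere. Apply submodularity first to $y$ and $q-\varepsilon\mathbf 1$, and then to $z$ and $y+\varepsilon\chi_Z$. Using (LF2), we obtain
$$f(q-\varepsilon\chi_Z)+f(y+\varepsilon\chi_Z)\le f(y)+f(q),$$
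$$f(z+\varepsilon\chi_Z)+f(y)\le f(z)+f(y+\varepsilon\chi_Z).$$
All terms are therefore finite, and adding the two inequalities gives the claim. □

For $e\in E$ and $\xi\ge0$, define
$$s_e(\xi)=\min\{S(q)\mid q\in\operatorname{dom}g,\ q[e]>\xi\},$$
with $\min\emptyset=+\infty$. This is a nondecreasing step function. If $q(u)-q(w)>\xi+\xi'$, then $q(u)-q(v)>\xi$ or $q(v)-q(w)>\xi'$. Hence, for distinct $u,v,w$,
$$s_{uw}(\xi+\xi')\ge\min\{s_{uv}(\xi),\,s_{vw}(\xi')\}. \tag{4.1}$$

**Lemma 4.2.** *Every $p\in\operatorname{dom}g$ satisfies*
$$f(p)\le\sum_{e\in E}\int_0^{p[e]^+}s_e(\xi)\,d\xi .$$

*Proof.* Let $e=(u,v)$ satisfy $p[e]>0$. For $0\le\xi\le p[e]$, put
$$\varphi_e(\xi)=\min\{f(z)\mid z[e]\ge\xi\}.$$
This is the value of a feasible and bounded parametric linear program. Thus $\varphi_e$ is continuous, piecewise-linear, and nondecreasing, with $\varphi_e(0)=0$.

We claim that its right derivative at $\xi<p[e]$ is at most $s_e(\xi)$. Let $z$ attain $\varphi_e(\xi)$, and let $q$ attain $s_e(\xi)$. If $z[e]>\xi$, the right derivative is zero. Otherwise $z[e]=\xi<q[e]$. Add a multiple of $\mathbf 1$ to $q$ so that $q(v)=z(v)$. Then $Z=\{w\mid q(w)>z(w)\}$ contains $u$ but not $v$. For small $\varepsilon>0$, Lemma 4.1 and concavity give
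$$\varphi_e(\xi+\varepsilon)-\varphi_e(\xi)\le f(q)-f(q-\varepsilon\chi_Z)=g(q+\varepsilon\chi_{V\setminus Z})-g(q)\le\varepsilon S(q).$$
This proves the claim.

Consequently, for each arc $e=(u,v)$ there is a vector $z_e$ with
$$z_e(u)=p(u),\qquad z_e(v)\le p(v),\qquad f(z_e)\le\int_0^{p[e]^+}s_e(\xi)\,d\xi .$$
Indeed, take a suitable translate of a vector attaining $\varphi_e(p[e])$ if $p[e]>0$, and take $p(u)\mathbf 1$ otherwise.

We finish as in the set function argument of [7]. The vector $\bigwedge_{v\ne u}z_{uv}$ is at most $p$ and agrees with $p$ at $u$. Hence $p=\bigvee_u\bigwedge_{v\ne u}z_{uv}$. Since $f$ is nonnegative and submodular, both $f(z\vee z')$ and $f(z\wedge z')$ are at most $f(z)+f(z')$. Therefore $f(p)\le\sum_ef(z_e)$. □

### 4.2 Proof of Theorem 3.2 (i)

For a measurable set $C\subseteq E\times[0,\infty)$, let $|C|$ be its total Lebesgue measure, and let $\omega(C)$ be the integral of $s_e(\xi)$ over $C$. Put
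$$r_k=f(p_k),\qquad S_k=S(p_k),\qquad \Omega_k=\{(e,\xi)\mid0\le\xi<p_k[e]\}.$$
Lemma 4.2 and the definition of $s_e$ show that
$$\omega(\Omega_k)\ge r_k,\qquad s_e(\xi)\le S_k\ \text{ on }\Omega_k. \tag{4.2}$$
For $k<m$ we have $S_k>0$, so (3.1) gives the implication
$$\omega(C)\ge r_k-r_{k+1}\ \text{ and }\ s_e(\xi)\le S_k\text{ on }C\quad\Longrightarrow\quad|C|\ge\alpha\lambda_k. \tag{4.3}$$

For $k=m-1,\dots,1$ in this order, choose $C_k\subseteq\Omega_k$, disjoint from the sets already chosen, with $\omega(C_k)=r_k-r_{k+1}$. This is possible by (4.2), because $\omega$ is finite and nonatomic on $\Omega_k$ and the sets already chosen have total weight at most $r_{k+1}$. By (4.3),
$$\alpha\Lambda\le\Big|\bigcup_k\Omega_k\Big|=\sum_{e\in E}\max_k\,p_k[e]^+ .$$
The terms for $(u,v)$ and $(v,u)$ add up to the width of the range of $p(u)-p(v)$ over $\mathbf 0,p_1,\dots,p_m$. This is at most $\Phi$, and hence $\alpha\Lambda\le N\Phi$. □

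### 4.3 Proof of Theorem 3.2 (ii)

Put $R_k=D+\sum_{j<k}\lambda_j$, so that $\|p_k\|\le R_k$ and $R_m=D+\Lambda$. The next lemma says that each arc becomes usable once the radius $R_k$ reaches some value $a_e$, and pays for a total length of at most $a_e/\alpha$.

**Lemma 4.3.** *There are real numbers $a_e\ge D$ $(e\in E)$ such that $a_{uw}\le a_{uv}+a_{vw}$ for all distinct $u,v,w$, and*
$$R_{k+1}\le D+\frac1\alpha\sum_{e:\ a_e\le R_k}a_e\qquad(k=1,\dots,m-1). \tag{4.4}$$

*Proof.* We choose new sets $C_k$, giving preference to points with small $s_e(\xi)$ and breaking ties by $\xi$. Take $M>0$ so large that distinct values of $MS(\cdot)$ differ by more than $R_m$. Define
$$h_e(\xi)=Ms_e(\xi)+\xi,\qquad W_k(\theta)=\omega\big(\{(e,\xi)\mid \xi<R_k,\ h_e(\xi)<\theta\}\big).$$
Where $h_e$ is finite, it increases at rate at least one. Hence $W_k$ is continuous and nondecreasing, with $W_k(0)=0$. By (4.2), we have $W_k(MS_k+R_m)\ge r_k$.

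For $k<m$, let $\theta_k\le MS_k+R_m$ be the least number with $W_k(\theta_k)=r_k$, and put $\theta_m=0$. Since $W_{k+1}\ge W_k$ and $r_{k+1}\le r_k$, the numbers $\theta_k$ are nonincreasing. The sets
$$C_k=\{(e,\xi)\mid\xi<R_k,\ \theta_{k+1}\le h_e(\xi)<\theta_k\}\qquad(k<m)$$
are therefore disjoint, and
$$\omega(C_k)=r_k-W_k(\theta_{k+1})\ge r_k-r_{k+1}.$$
On $C_k$ we have $Ms_e(\xi)<MS_k+R_m$, so $s_e(\xi)\le S_k$ by the choice of $M$. Thus (4.3) gives $|C_k|\ge\alpha\lambda_k$.

For $R\ge D$, put $\theta(R)=\theta_{k+1}$, where $k$ is the largest index below $m$ with $R_k\le R$. This function is nonincreasing. Define
$$a_e=\inf\{R\ge D\mid h_e(R)\ge\theta(R)\}.$$
This is finite because $h_e(R)\ge R$. By monotonicity, $h_e(R)\ge\theta(R)$ for all $R>a_e$.

Let $(e,\xi)\in C_k$. Then $h_e(R_k)\ge\theta_{k+1}\ge\theta(R_k)$, so $a_e\le R_k$. Moreover $\xi\le a_e$, since $a_e<\xi<R_k$ would give $h_e(\xi)\ge\theta(\xi)\ge\theta_k$. It follows that
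$$C_1\cup\dots\cup C_k\subseteq\{(e,\xi)\mid a_e\le R_k,\ \xi\le a_e\}.$$
Comparing measures yields (4.4).

Finally, let $R>a_{uv}$ and $R'>a_{vw}$. By (4.1),
$$h_{uw}(R+R')\ge\min\{h_{uv}(R),h_{vw}(R')\}\ge\min\{\theta(R),\theta(R')\}\ge\theta(R+R').$$
Thus $a_{uw}\le R+R'$, which proves the triangle inequality. □

Inequality (4.4) alone would give the exponent $2N$. We use the triangle inequality to show that only one arc of each opposite pair matters.

For each pair $\{u,v\}$, call the arc with the larger value $a_e$ *late*, breaking ties arbitrarily. Let $\tau(u,v)$ be the least $\tau$ for which $u$ and $v$ lie in the same strongly connected component of $(V,\{e\mid a_e\le\tau\})$. The late arc $e$ of the pair satisfies
$$\tau(u,v)\le a_e\le(n-1)\,\tau(u,v),$$
where the second inequality follows from the triangle inequality along a path. Components can merge at most $n-1$ times as $\tau$ grows, so $\tau(u,v)$ takes at most $n-1$ values.

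Partition the late arcs into groups according to this value. To such a group $G$, assign the common value $\tau$ and the number $c=(n-1)|G|$. Each of the other $N$ arcs forms a group by itself, with $\tau=a_e$ and $c=1$. Number all the groups so that $\tau_1\le\tau_2\le\cdots$. Then
$$a_e\ge\tau_i\quad(e\in G_i),\qquad \sum_{e\in G_i}a_e\le c_i\tau_i .$$

Put $P_0=D$ and $P_i=P_{i-1}+c_i\tau_i/\alpha$. Let $i^*$ be the first index $i\ge0$ with $\tau_{i+1}>P_i$, or the last index if there is none. If $R_k\le P_{i^*}$, only $G_1,\dots,G_{i^*}$ contribute to (4.4), so $R_{k+1}\le P_{i^*}$. By induction, $R_m\le P_{i^*}$.

For $i\le i^*$ we have $\tau_i\le P_{i-1}$, and hence $P_i\le(1+c_i/\alpha)P_{i-1}$. Therefore
$$R_m\le D\prod_i(1+c_i/\alpha)\le D\,\beta^N(1+N/\alpha)^{n-1}.$$
The last step applies the arithmetic–geometric mean inequality to the at most $n-1$ late groups, whose numbers $c_i$ add up to $(n-1)N$. This proves Theorem 3.2. □

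## 5 Bad Instances

### 5.1 Schedules

We first reduce the construction of a function to the construction of a walk. A *schedule* consists of vectors $q_0,\dots,q_J\in\mathbb R^V$ and arcs $e_1,\dots,e_J$, not necessarily distinct, such that the numbers $\mu_j=q_j[e_j]$ and $\ell_j=q_{j-1}[e_j]-\mu_j$ satisfy
$$\mu_j\ge0,\qquad\ell_j>0,\qquad q_i[e_j]\le\mu_j\quad(i\ge j). \tag{5.1}$$
We call $d_j=q_j-q_{j-1}$ the $j$-th *move* and $e_j$ its *lead arc*. Thus each move lowers the difference across its lead arc to a value that is never exceeded again.

**Lemma 5.1.** *The following hold for every schedule.*

(i) *If $\|d_j\|\le\kappa\ell_j$ for all $j$ and $\alpha<1/\kappa$, then $q_0,\dots,q_J$ is $\alpha$-steepest for some flow function.*

(ii) *If $\|d_j\|=\ell_j$ for all $j$ and $\alpha<1$, then some flow function has an $\alpha$-run of length $\sum_j\ell_j$ starting at $q_0$.*

(iii) *Let $\kappa\ge2$ be an integer and $\alpha<1/(2\kappa-1)$. Suppose that all $q_j$ are integral, that $\mathbf 0\le d_j\le\kappa\ell_j\mathbf 1$, and that $d_j$ vanishes at the tail of $e_j$. Then some flow function of $n+\kappa$ variables has an $\alpha$-run of length $\kappa\sum_j\ell_j$ with $\|p^\circ\|\le\max\{\|q_0\|,J\}$.*

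*In each case $\mathbf 0$ is a maximizer. Claims* (i) *and* (ii) *remain valid if the function is restricted to $\{p\mid\|p\|\le R\}$ with $R\ge\max_j\|q_j\|$.*

*Proof.* For a small $\varepsilon>0$, define
$$g(p)=-\sum_{j=1}^J\varepsilon^j\,(p[e_j]-\mu_j)^+,\qquad Q_j=\{p\mid p[e_i]\le\mu_i\ \ (i<j)\}.$$
Then $\mathbf 0$ is a maximizer, and $q_{j-1},q_j\in Q_j$. On $Q_j$, the first $j-1$ terms of $g$ take their maximum value zero. Hence
$$S(p)\le\varepsilon^j(1+O(\varepsilon))\qquad(p\in Q_j), \tag{5.2}$$
where the implied constants, here and below, are independent of $\varepsilon$ and $p$. Restricting the domain cannot increase $S(p)$.

[Proof of (i)] We have $g(q_j)-g(q_{j-1})=\varepsilon^j\ell_j(1+O(\varepsilon))$. Together with (5.2), this gives (3.1) for small $\varepsilon$.

[Proof of (ii)] Add multiples of $\mathbf 1$ to $q_1,\dots,q_J$ so that each $d_j$ has smallest component zero. Then $d_j$ equals $0$ at the tail of $e_j$ and $\ell_j$ at its head. Join $q_{j-1}$ to $q_j$ by the path
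$$q_{j-1}\vee\big(q_j-(\ell_j-\lambda)\mathbf 1\big)\qquad(0\le\lambda\le\ell_j). \tag{5.3}$$
This path lies in $Q_j$ and in $\{p\mid\|p\|\le R\}$. It consists of finitely many segments with directions $\chi_X$, where $X$ contains the head of $e_j$ but not its tail. The slope of $g$ along it is $\varepsilon^j(1+O(\varepsilon))$. By (5.2), these directions are admissible in Step 2.

It remains to ensure that Step 3 does not pass a corner of the path. At $q_j$, the $j$-th term provides a breakpoint. At an interior corner $p'$, take an arc $e$ joining an element of the incoming set $X$ to an element outside $X$, oriented so that $p'[e]\ge0$. Add the term
$$-\varepsilon^{J+1}(p[e]-p'[e])^+ \tag{5.4}$$
to $g$. It creates a breakpoint at $p'$ in direction $\chi_X$, which cannot be canceled since all terms are concave. The added terms vanish at $\mathbf 0$ and do not affect the estimates. The algorithm can therefore follow the whole path, in finitely many steps.

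[Proof of (iii)] Introduce new elements $x_0,\dots,x_{\kappa-1}$, and write $y_i=p(x_i)-p(x_0)$. Add $-\sum_{i=1}^{\kappa-1}\psi(y_i)$ to $g$. Here $\psi$ is the convex function that vanishes on $(-\infty,0]$, has slope $\varepsilon^j/\kappa$ on $[J-j,J-j+1]$ for $j=1,\dots,J$, and has slope $1$ beyond $J$. Start from $q_0$, extended by $p(x_0)=\min_vq_0(v)$ and $y_i=J$ for $i\ge1$.

We replace the $j$-th move by $\ell_j$ rounds of $\kappa$ unit steps, at the start of which $y_i=J-j+1$ for all $i\ge1$. After $k$ of these steps, the vector on $V$ is
$$q_{j-1}+\lfloor k\,d_j/(\kappa\ell_j)\rfloor .$$
Its increments are 0-1 vectors. It belongs to $Q_j$, because rounding down preserves inequalities $p[e]\le\mu$ with integral $\mu$. The difference $p[e_j]$ falls by one in the last step of each round and is otherwise unchanged.

On the new elements we proceed as follows. In step $i<\kappa$ of a round, all of them except $x_i$ move, so $y_i$ falls by one. In step $\kappa$, the elements $x_1,\dots,x_{\kappa-1}$ move, restoring all $y_i$. This restoration is omitted in the last round, which leaves the values required for move $j+1$.

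Each step gains at least $\varepsilon^j(1/\kappa-O(\varepsilon))$, while
$$S(p)\le\varepsilon^j\big(1+(\kappa-1)/\kappa+O(\varepsilon)\big).$$
For small $\varepsilon$, the ratio exceeds $\alpha$. All breakpoints are integral, and each step ends at a breakpoint of $\psi$ or of the $j$-th term. Hence $\bar c=1$ in every step, and we have an $\alpha$-run. □

### 5.2 Systems of Matchings

A matching in a graph is *induced* if no other edge joins two vertices covered by it. The next lemma is known, and much stronger statements appear in [3]. We include a short proof, which uses the subset pattern familiar from coded caching [12].

**Lemma 5.2.** *Let $t\ge1$ be an integer and $0<\eta<1$. There are arbitrarily large $b$ for which some bipartite graph with $b$ vertices on each side has at least $(1-\eta)b^2$ edges and decomposes into induced matchings of size $t$.*

*Proof.* Let $F$ be a set with $|F|\ge t/\eta$. Join a $(t-1)$-subset $A$ of $F$ to an element $x\in F$ whenever $x\notin A$. This bipartite graph has density at least $1-\eta$. Its edges are partitioned into the matchings $\{(C\setminus\{x\},x)\mid x\in C\}$, one for each $t$-subset $C$, and these are induced.

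Let $b$ be any common multiple of the sizes of the two sides. Divide two $b$-element sets into groups of those respective sizes, and place a copy of the graph between every left group and every right group. □

A *$t$-system of size $r$* on a set $U$ is a sequence of triples $(M_i,T_i,B_i)$, $i=1,\dots,r$, with the following properties:

- $M_i$ consists of $t$ vertex-disjoint arcs in $U$.
- $T_i$ and $B_i$ partition the elements not covered by $M_i$.
- Every arc of $M_1\cup\dots\cup M_{i-1}$ has its head in $T_i$ or its tail in $B_i$.

This notion resembles the ordered Ruzsa–Szemerédi graphs of [4]. We use it through the following immediate consequence.

**(P)** If $p\in\mathbb R^U$ is maximum at every element of $T_i$ and minimum at every element of $B_i$, then $p[e]\le0$ for all $e\in M_1\cup\dots\cup M_{i-1}$.

Let $Y_i$ consist of $T_i$ and the tails of $M_i$. Then (P) applies, in particular, to any nonnegative multiple of $\chi_{Y_i}$ plus a constant vector.

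**Lemma 5.3.** *A set of $\nu\ge2$ elements carries a 1-system of size $\binom\nu2$. For fixed $t$ and $\eta$, it also carries a $t$-system with all $B_i$ nonempty, whose size $r$ satisfies*
$$(1-\eta)\nu^2/2-O(\nu)\le tr\le\nu^2/2 .$$

*Proof.* Fix $b>t$ as in Lemma 5.2, and take disjoint blocks $U_1,\dots,U_H$ of size $b$, where $H=\lfloor\nu/b\rfloor$. For each $k<k'$, place a copy of the bipartite graph between $U_k$ and $U_{k'}$, directed toward $U_{k'}$. List the pairs $(k,k')$ in nonincreasing order of $k'-k$, and list the matchings of each pair consecutively.

For a matching $M_i$ of the pair $(k,k')$, let $B_i$ consist of the uncovered elements of $U_1\cup\dots\cup U_k$. It is nonempty since $b>t$. Let $T_i$ consist of all other uncovered elements.

An earlier pair $(l,l')$ has $l<k$ or $l'>k'$, so its arcs have their tails in $B_i$ or their heads in $T_i$. An earlier arc of the same pair has an uncovered end because $M_i$ is induced, and the same conclusion follows. The total number of arcs lies between $(1-\eta)b^2\binom H2$ and $\nu^2/2$.

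The same construction with singleton blocks and single arcs gives the 1-system. □

### 5.3 Proof of Theorem 3.3

While one arc of a matching is being shortened, we lengthen all of its unused arcs. Each arc thereby multiplies the scale by a constant. Two small auxiliary systems carry the current scale from one matching to the next.

Fix a large $t$ and a small $\eta$. Partition $V$ into $U,U',U''$ with
$$|U'|=|U''|=\lceil n/\sqrt t\,\rceil+2 .$$
Take the $t$-system of Lemma 5.3 on $U$, and let $r$ be its size. Then
$$tr\ge(1-\eta)(1-2/\sqrt t)^2\,n^2/2-O(n). \tag{5.5}$$
Since $r\le n^2/(2t)$, the sets $U'$ and $U''$ carry 1-systems of size $r+1$. We mark the objects of these systems with one and two primes, respectively.

Let $\kappa\ge1$. The schedule starts at $q_0=\chi_{Y''_1}$ and has $r$ cycles of $t+2$ moves. Every lead arc lies within one of the three parts, so we describe the vector on each part up to an additive constant.

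At the start of cycle $i$, the vector is constant on $U$ and on $U'$, and equals $\Delta_1\chi_{Y''_i}$ on $U''$. Here we write
$$\Delta_k=(1+\kappa)^{t(i-1)+k-1}\qquad(k=1,\dots,t+1).$$
Let $M_i=\{(u_1,v_1),\dots,(u_t,v_t)\}$. The cycle consists of the following moves.

**Opening move.** Add $\Delta_1$ on $Y_i\cup Y'_i\cup(U''\setminus Y''_i)$. The lead arc is the arc of $M''_i$, and $\ell=\Delta_1$. The vector becomes constant on $U''$.

**Move $k$, for $k=1,\dots,t$.** Before this move, the vector on $U'$ is $\Delta_k\chi_{Y'_i}$, and its values on $U$ are
$$\begin{cases}\Delta_k&\text{on }T_i\cup\{u_k,\dots,u_t\},\\ \Delta_l&\text{on }\{u_l,v_l\}\quad(l<k),\\ 0&\text{on }B_i\cup\{v_k,\dots,v_t\}.\end{cases} \tag{5.6}$$
Add $\Delta_k$ at $v_k$, and add $\kappa\Delta_k$ on $T_i\cup\{u_{k+1},\dots,u_t\}\cup Y'_i$. The lead arc is $(u_k,v_k)$, and $\ell=\Delta_k$. The description above now holds with $k+1$ in place of $k$.

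**Closing move.** Raise every value on $U$ to $\Delta_{t+1}$, and add $\Delta_{t+1}$ on $(U'\setminus Y'_i)\cup Y''_{i+1}$. The lead arc is the arc of $M'_i$, and $\ell=\Delta_{t+1}$. This produces the starting configuration of cycle $i+1$.

We verify (5.1). Every move reduces the difference across its lead arc to $\mu=0$. On $U$, the vector is always constant or of the form (5.6). Arcs of earlier matchings therefore have nonpositive differences by (P), and the used arcs of the current matching have difference zero. On $U'$ and $U''$, property (P) applies directly. Thus we have a schedule.

Every move satisfies $\mathbf 0\le d_j\le\kappa\ell_j\mathbf 1$ and vanishes at the tail of its lead arc. Furthermore,
$$\|q_0\|=1,\qquad J=O(n^2),\qquad\ell_J=(1+\kappa)^{tr}.$$
By (5.5), the ratio $tr/n^2$ can be made arbitrarily close to $1/2$ for all large $n$, independently of $\kappa$.

[Proof of (i)] Choose $\kappa\in[1,1/\alpha)$ sufficiently close to $1/\alpha$, and apply Lemma 5.1 (i). We obtain $0<D\le1$ and $\Lambda\ge(1+\kappa)^{tr}$.

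[Proof of (ii)] Take $\kappa=1$ and apply Lemma 5.1 (ii), which gives $\Lambda\ge2^{tr}$. The path (5.3) has interior corners only in closing moves. In such a move, it replaces each value $x$ on $U$ by $\max\{x,\lambda\}$. A corner occurs when the moving elements of $B_i\ne\emptyset$ reach a stationary element of $U$. Choosing the arc in (5.4) between these elements gives $p'[e]=0$, so all costs are zero.

Finally, $q_0[e_1]=1$, while every maximizer $p$ has $p[e_1]\le0$. Hence $D=1$.

[Proof of (iii)] Put $\kappa=\lceil\beta/2\rceil-1$. Then $\kappa\ge1$ and $2\kappa-1<1/\alpha$. The case $\kappa=1$ is covered by (ii). Otherwise, construct the schedule on $n-\kappa$ elements and apply Lemma 5.1 (iii). This gives $\Lambda\ge\lceil\beta/2\rceil^{tr}$ and $0<D=O(n^2)$, which suffices. □

### 5.4 Proof of Theorem 3.4

We now keep the vector bounded and use almost every arc, in both orientations, many times. Fix large integers $K$ and $t$ and a small $\eta$. Take a graph from Lemma 5.2 with $b^2\ge t(2K+2)$. Partition $V$ into $U,U',U''$ with
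$$|U'|=|U''|=\lceil3n/\sqrt t\,\rceil+1 .$$
We construct a schedule with integer entries in $[-K-1,K+1]$. Every move will change each entry by at most one and have $\ell_j=2$, so that $\|d_j\|=\ell_j$.

**Auxiliary moves.** The sets $U'$ and $U''$ carry 1-systems of size $r'\ge9n^2/(2t)$. Let $\sigma'_i$ be $+1$ on $Y'_i$ and $-1$ on the rest of $U'$, and define $\sigma''_i$ likewise. For $i=1,2,\dots$, the vector on $(U',U'')$ runs first through
$$\big(c\,\sigma'_i,\ (K-c)\,\sigma''_i\big)\qquad(c=K,K-1,\dots,0),$$
with the arc of $M'_i$ as lead arc, and then through
$$\big((K-c)\,\sigma'_{i+1},\ c\,\sigma''_i\big)\qquad(c=K,K-1,\dots,0),$$
with the arc of $M''_i$ as lead arc. By (P), these moves satisfy (5.1). At least $Kr'$ of them are available, and the sequence can be paused at any time. We use them whenever the vector on $U$ has to be repositioned.

**Main moves.** Take $H=\lfloor|U|/b\rfloor$ disjoint blocks of size $b$ in $U$. For each *ordered* pair $(U_k,U_{k'})$ of distinct blocks, place a copy of the bipartite graph directed from $U_k$ to $U_{k'}$.

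Start with zero on $U$, and perform rounds $\rho=K,K-1,\dots,1$. In each round, go through the ordered pairs of blocks, and through the matchings $M$ of each pair. For each $M$, do the following.

1. Using auxiliary moves, bring the vector on $U$ to the following target. It is $\rho+1$ on the tails of $M$ and $\rho-1$ on the rest of $U_k$. It is $-(\rho+1)$ on the heads of $M$ and $-(\rho-1)$ on the rest of $U_{k'}$. It is zero elsewhere. The intermediate vectors are equally spaced points of the segment to the target, rounded down, and the number of moves equals the $\ell_\infty$-length of the segment.
2. With the auxiliary sequence paused, use the arcs of $M$ as lead arcs one at a time, moving the tail to $\rho$ and the head to $-\rho$. Each such move has $\mu=2\rho$.

We verify (5.1) for the main moves. During round $\rho$, all entries on $U$ have absolute value at most $\rho+1$. The inequalities from earlier rounds, whose right-hand sides are at least $2\rho+2$, therefore hold.

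Consider the inequalities from the current round. At the target and during item 2, an arc with difference greater than $2\rho$ must join a tail of $M$ to a head of $M$. Since $M$ is induced, such an arc of our graph belongs to $M$, and it has not yet been used in this round. Thus the inequalities hold at these points. They hold during item 1 as well, because they hold at both ends of the segment and are preserved by rounding down.

Repositioning takes at most two moves between consecutive matchings of the same pair in a round, and at most $2K+2$ moves otherwise. The number of auxiliary moves needed is thus at most
$$KH^2\Big(\frac{2b^2}t+2K+2\Big)\le\frac{3Kn^2}t\le Kr',$$
so enough are available. Counting the main moves alone gives
$$\sum_j\ell_j\ge2K\,H(H-1)(1-\eta)b^2\ge2K(1-\eta)\big((1-6/\sqrt t)^2n^2-O(n)\big).$$

Restrict the function of Lemma 5.1 to $\{p\mid\|p\|\le2K+2\}$. Then $\Phi=4K+4$, and
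$$\frac{\sum_j\ell_j}{N\Phi}\ge\frac K{K+1}(1-\eta)(1-6/\sqrt t)^2-o(1).$$
The right-hand side can be made arbitrarily close to one. Claim (ii) now follows from Lemma 5.1 (ii).

For (i), choose $\kappa\in(1,1/\alpha)$ close to $1/\alpha$, and take $K\ge\kappa$. Construct the schedule on $n-2$ elements, and add two elements $z,z'$ with
$$q_j(z)=-q_j(z')=(-1)^j\kappa/2 .$$
The entries remain in $[-K-1,K+1]$, and now $\|d_j\|=2\kappa=\kappa\ell_j$. Lemma 5.1 (i) gives an $\alpha$-steepest sequence of length $\kappa\sum_j\ell_j$, as required. □

## 6 Algorithm for Polyhedral L$^\natural$-concave Functions

A polyhedral concave function $g$ on $\mathbb R^V$ is *L$^\natural$-concave* if $\tilde g(p_0,p)=g(p-p_0\mathbf 1)$ is L-concave in $n+1$ variables. Every polyhedral L-concave function of $n+1$ variables that satisfies (LF2) arises in this way.

As explained in [8, Section 5], the 0-1 directions for $\tilde g$ correspond to the directions $\pm\chi_X$ for $g$. The seminorm $\|\cdot\|$ corresponds to the norm
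$$\|d\|^\natural=\max_{v\in V}d(v)^++\max_{v\in V}(-d(v))^+ .$$
Define $S$, $D$, $\Phi$, $\alpha$-runs, and $\alpha$-steepest sequences for $g$ using these directions and this norm. The correspondence preserves all of them, so our results carry over.

**Corollary 6.1.** *For polyhedral L$^\natural$-concave functions of $n$ variables that have a maximizer, the upper bounds of Theorem 3.2, the lower bounds on $\Lambda/D$ and $\Lambda/\Phi$ in Theorems 3.3 and 3.4, and Corollary 3.5 hold with $n+1$ in place of $n$.*

## References

[1] Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531–547 (2005).

[2] Ahuja, R.K., Magnanti, T.L., Orlin, J.B.: Network Flows: Theory, Algorithms, and Applications. Prentice Hall (1993).

[3] Alon, N., Moitra, A., Sudakov, B.: Nearly complete graphs decomposable into large induced matchings and their applications. arXiv:1111.0253 (2011).

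[4] Behnezhad, S., Ghafari, A.: Fully dynamic matching and ordered Ruzsa–Szemerédi graphs. Proc. FOCS (2024).

[5] Bolte, J., Daniilidis, A., Ley, O., Mazet, L.: Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. Trans. Amer. Math. Soc. **362**, 3319–3363 (2010).

[6] Chung, N.-k., Tcha, D.-w.: A dual algorithm for submodular flow problems. Oper. Res. Letters **10**, 489–495 (1991).

[7] Devanur, N.R., Dughmi, S., Schwartz, R., Sharma, A., Singh, M.: On the approximation of submodular functions. arXiv:1304.4948 (2013).

[8] Fujishige, S., Murota, K., Shioura, A.: Monotonicity in steepest ascent algorithms for polyhedral L-concave functions. J. Oper. Res. Soc. Japan **58**, 184–208 (2015). Theorem and section numbers refer to the report METR 2014-16, University of Tokyo.

[9] Gupta, C., Balakrishnan, S., Ramdas, A.: Path length bounds for gradient descent and flow. arXiv:1908.01089 (2019).

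[10] Hassin, R.: The minimum cost flow problem: a unifying approach to dual algorithms and a new tree-search algorithm. Math. Program. **25**, 228–239 (1983).

[11] Kolmogorov, V., Shioura, A.: New algorithms for convex cost tension problem with application to computer vision. Discrete Optim. **6**, 378–393 (2009).

[12] Maddah-Ali, M.A., Niesen, U.: Fundamental limits of caching. IEEE Trans. Inform. Theory **60**, 2856–2867 (2014).

[13] Manselli, P., Pucci, C.: Maximum length of steepest descent curves for quasi-convex functions. Geom. Dedicata **38**, 211–227 (1991).

[14] Murota, K.: Discrete Convex Analysis. SIAM, Philadelphia (2003).

[15] Murota, K., Shioura, A.: Extension of M-convexity and L-convexity to polyhedral convex functions. Adv. Appl. Math. **25**, 352–427 (2000).

[16] Murota, K., Shioura, A.: Exact bounds for steepest descent algorithms of L-convex function minimization. Oper. Res. Letters **42**, 361–366 (2014).
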